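# Sharp ergodic rates for the four parameter regularization method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boikanyo and Moroşanu introduced a proximal point algorithm in which the resolvent $J_{\beta_k}$ is applied to a convex combination $\alpha_ku+\lambda_kv_k+\gamma_kTv_k$, where $T$ is a nonexpansive map fixing the solutions. For convex minimization with summable errors, they bounded the error in value of the averaged iterates by a multiple of $(1+S_n)/\sigma_n$, where $S_n=\sum_{k\le n}(\alpha_k+\gamma_k)$ and $\sigma_n=\sum_{k\le n}\beta_k$. We determine how far this bound can be improved in two regimes. Suppose first that $\rho=\gamma_k/(\alpha_k+\gamma_k)$ is constant, and that $\alpha_k+\gamma_k$ is square summable and $O(\beta_k/\sigma_k)$. Then the rate is $(1+S_n)^\theta/\sigma_n$ with $\theta=\frac2\pi\arcsin\rho$, and in infinite dimensional spaces this is the exact worst-case order. Suppose next that $\alpha_k=1/(k+1)$, $\lambda_k=0$, $\beta_k=\beta$, and that there are no errors. Then the worst error in an infinite dimensional space, for $u$ and $v_1$ within distance one of a minimizer, is asymptotic to $\frac{2-\sqrt2}{4}\cdot\frac{\ln n}{\beta n}$.

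**Keywords:** Proximal point algorithm, regularization method, viscosity approximation, ergodic convergence rate, lower bound.

**2020 Mathematics Subject Classification:** 47J25, 47H09, 90C25.

## 1 Introduction

Throughout this paper, $H\ne\{0\}$ is a real Hilbert space. We consider the problem

$$\text{find } x\in H \text{ such that } 0\in\partial\varphi(x), \tag{1}$$

where $\varphi:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, and we write $J_\beta=(I+\beta\partial\varphi)^{-1}$. A pair $(\varphi,T)$ is called *admissible* if (1) has a solution and $T:H\to H$ is a nonexpansive map that fixes every solution.

The proximal point algorithm of Martinet [10] and Rockafellar [13] iterates the resolvents $J_{\beta_k}$. Güler [6] proved that its values converge at the rate $1/\sigma_n$, where $\sigma_n=\beta_1+\dots+\beta_n$, and that its iterates may fail to converge strongly. The regularization method of Lehdili and Moudafi [8] and Xu [17] restores strong convergence. Boikanyo and Moroşanu [1] extended it to the four parameter scheme

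$$v_{k+1}=J_{\beta_k}y_k,\qquad y_k=\alpha_ku+\lambda_kv_k+\gamma_kTv_k+e_k,\qquad k\ge1. \tag{2}$$

Here $u,v_1\in H$, $\beta_k>0$, $\alpha_k\in(0,1)$, $\lambda_k,\gamma_k\ge0$, $\alpha_k+\lambda_k+\gamma_k=1$, and the $e_k$ are errors. (We have shifted the index of the weights and errors by one.) Put

$$\mu_k=\alpha_k+\gamma_k,\qquad S_n=\sum_{k=1}^n\mu_k,\qquad w_n=\frac1{\sigma_n}\sum_{k=1}^n\beta_kv_{k+1}.$$

Theorem 8 of [1] shows that if $(\varphi,T)$ is admissible, and either $\sum\|e_k\|<\infty$ or $\|e_k\|=O(\alpha_k)$, then

$$\varphi(w_n)-\min\varphi=O\left(\frac{1+S_n}{\sigma_n}\right). \tag{3}$$

The strong convergence theorems of [1] require $\sum\alpha_k=\infty$. Whenever they apply, (3) is therefore worse than Güler's rate. We ask how much of this loss is real.

Later work on multi-parameter proximal algorithms has weakened the conditions for strong convergence [16] and given rates of metastability [3]. Exact worst cases are known for the classical algorithm [15] and for the residual of Halpern's iteration [9]. Closer to (2) is Moudafi's viscosity method [11]. For particular weights of order $1/k$, Sabach and Shtern [14] obtained $O(1/k)$ estimates for the last iterate of such a method; see also [2]. Averaging an estimate of that kind gives $\ln n/n$, as (3) does. We know of no earlier improvement of this order for (2) with a general $T$, and of no lower bound beyond the classical order $1/\sigma_n$.

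In Section 3 we treat a constant ratio $\rho=\gamma_k/\mu_k$, with $\mu_k$ square summable and $O(\beta_k/\sigma_k)$. For summable errors, the numerator in (3) can then be raised to the power

$$\theta=\frac2\pi\arcsin\rho,$$

and in infinite dimensions to no smaller power. For example, if $\alpha_k=\gamma_k=1/(k+1)$ and $\beta_k=1$, the worst-case rate in infinite dimensions is $(\ln n)^{1/3}/n$.

In Section 4 we treat Halpern's weights $\alpha_k=1/(k+1)$, with $\lambda_k=0$, constant $\beta_k$ and no errors. Here the right side of (3) does not tend to zero. We find the worst-case rate in infinite dimensions together with its exact leading constant.

## 2 Preliminaries

Fix $H$ and the parameter sequences. Let $W_n$ be the supremum of $\varphi(w_n)-\min\varphi$ for (2) without errors, taken over all admissible pairs and all $u,v_1$ in a closed unit ball centered at a minimizer.

The unit radius is only a normalization. Replacing $(\varphi,T,u,v_1)$ by $(r^2\varphi(\cdot/r),\,rT(\cdot/r),\,ru,\,rv_1)$ multiplies the iterates by $r$ and the values by $r^2$. An example in a closed subspace extends to $H$: put $\varphi=+\infty$ off the subspace, and take the direct sum of $T$ with the identity on the orthogonal complement. Finally, convexity gives

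$$\sigma_n\varphi(w_n)\le\sum_{k=1}^n\beta_k\varphi(v_{k+1}). \tag{4}$$

The first two lemmas are standard. The first restates the inclusion $y-J_\beta y\in\beta\partial\varphi(J_\beta y)$.

**Lemma 1.** *If $v=J_\beta y$ and $z\in H$, then*
$$\beta(\varphi(v)-\varphi(z))\le\langle y-v,v-z\rangle=\tfrac12\left(\|y-z\|^2-\|v-z\|^2-\|y-v\|^2\right).$$

**Lemma 2.** *Let $(\varphi,T)$ be admissible with $\varphi(0)=\min\varphi=0$. Let $\|u\|,\|v_1\|\le1$ and $e_k=0$. Then $v_k$, $Tv_k$ and $y_k$ lie in the unit ball, and*
$$2\beta_k\varphi(v_{k+1})+\|y_k-v_{k+1}\|^2\le\alpha_k+\|v_k\|^2-\|v_{k+1}\|^2. \tag{5}$$
*Moreover, for all parameter sequences,*
$$\frac14\le\sigma_nW_n\le\frac12\Big(1+\sum_{k=1}^n\alpha_k\Big). \tag{6}$$

**Proof:** Since $T0=0$, we have $\|y_k\|^2\le\alpha_k+(1-\alpha_k)\|v_k\|^2$. Lemma 1 with $z=0$ now gives the bounds on the norms and (5). Summing (5) and using (4) gives the upper bound in (6).

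For the lower bound we use the example of [15]. Take $T=I$, a unit vector $u=v_1$, and $\varphi=\|\cdot\|/(2\sigma_n)$. Then $v_k=t_ku$ with $1\ge t_{k+1}\ge t_k-\beta_k/(2\sigma_n)$. Hence $t_k\ge1/2$ for $k\le n+1$, and $\varphi(w_n)\ge1/(4\sigma_n)$. ■

Thus, in the absence of errors, $\gamma_k$ can simply be deleted from (3). This does not change the order of the bound when $\gamma_k$ is proportional to $\alpha_k$. To go further we use the binomial series

$$(1-z)^s=1-\sum_{j\ge1}c_j(s)z^j,\qquad |z|\le1,\quad 0<s\le1, \tag{7}$$

in which $c_j(s)\ge0$ and $\sum_jc_j(s)=1$.

The next lemma lets us compare each iterate with an average of later ones. The device resembles the noncausal multipliers of Zames and Falb [18]. The factor $\cos(\pi s/2)$ is familiar from coercivity estimates for fractional derivatives (see, e.g., [4]).

**Lemma 3.** *Let $0<s\le1$ and $0<b\le s^2$. There is a probability density $K$ on $(0,\infty)$ with the following properties.*

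*(i) $K\le b$, and the extension of $K$ by zero has total variation at most $2b$.*

*(ii) The tail $\overline K(t)=\int_t^\infty K$ satisfies $\int_0^S\overline K\le \mathrm e\,b^{-s}S^{1-s}$ for all $S>0$.*

*(iii) Let $T$ be nonexpansive with $T0=0$. Let $V:\mathbb R\to H$ be a compactly supported step function, and put $Z(t)=\int_0^\infty K(r)V(t+r)\,dr$. Then*
$$\int_{\mathbb R}\Big(\langle V,Z'\rangle+\big\langle V-\cos(\pi s/2)\,TV,\;V-Z\big\rangle\Big)\,dt\ge0.$$

**Proof:** Define
$$K(r)=\sum_{j\ge1}c_j(s)\,\frac{b(br)^{j-1}\mathrm e^{-br}}{(j-1)!}.$$
This is a mixture of gamma densities, each unimodal and bounded by $b$, so (i) holds. By (7), for $\operatorname{Re}z\ge0$,
$$1-\int_0^\infty K(r)\mathrm e^{-zr}dr=M(z):=\Big(\frac z{z+b}\Big)^s.$$
Therefore
$$\int_0^S\overline K\le\mathrm e\int_0^\infty \mathrm e^{-t/S}\,\overline K(t)\,dt=\mathrm e\,S\,M(1/S)\le \mathrm e\,b^{-s}S^{1-s},$$
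which is (ii).

For (iii), write $\widehat V(\xi)=\int \mathrm e^{i\xi t}V(t)\,dt$, with values in the complexification of $H$, and put
$$\mathcal E(V)=\frac1{2\pi}\int|M(i\xi)|\,\|\widehat V(\xi)\|^2d\xi .$$
Let $q(\xi)=b^2/(b^2+\xi^2)$, the characteristic function of the symmetric exponential distribution. By (7),
$$|M(i\xi)|=(1-q(\xi))^{s/2}=\sum_{j\ge1}c_j(s/2)\,(1-q(\xi)^j)=\int(1-\cos\xi r)\,d\nu(r)$$
for a probability measure $\nu$. Plancherel's theorem gives
$$\mathcal E(V)=\frac12\iint\|V(t+r)-V(t)\|^2\,dt\,d\nu(r).$$
The function $TV$ is again a compactly supported step function, and this formula shows that $\mathcal E(TV)\le\mathcal E(V)$. The transform of $V-Z$ is $M(i\xi)\widehat V$. The Cauchy–Schwarz inequality therefore yields

$$\int\langle TV,V-Z\rangle\,dt\le\mathcal E(V). \tag{8}$$

By (i), $Z$ is Lipschitz and $Z'\in L^2$. The transform of $Z'$ is $-i\xi(1-M(i\xi))\widehat V$, so

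$$\int\langle V,Z'+V-Z\rangle\,dt=\frac1{2\pi}\int\operatorname{Re}\big[(1+i\xi)M(i\xi)\big]\,\|\widehat V(\xi)\|^2d\xi. \tag{9}$$

For $\xi>0$, write $\xi=b\cot\chi$ with $0<\chi<\pi/2$. Then $\arg M(i\xi)=s\chi$, and
$$\frac{\operatorname{Re}[(1+i\xi)M(i\xi)]}{|M(i\xi)|}=\cos s\chi-b\cot\chi\,\sin s\chi\ge\cos s\chi-b\cos\chi.$$
Concavity of the sine gives
$$\cos s\chi-\cos\frac{\pi s}2=\int_\chi^{\pi/2}s\sin st\,dt\ge s^2\cos\chi\ge b\cos\chi.$$
Negative $\xi$ are covered by symmetry. Thus (9) is at least $\cos(\pi s/2)\,\mathcal E(V)$, and (8) completes the proof. ■

Our lower bound uses vectors that are orthogonal in one direction only, with respect to a nonsymmetric form. They are a variant of fractionally differenced noise [7]. A related loss of orthogonality, for Galerkin approximations of nonsymmetric problems, is studied by Feischl [5].

**Lemma 4.** *Let $0<\theta<1$, $\omega=\pi\theta/2$ and $\zeta=\mathrm e^{i\omega}\cos\omega$. Regard $H_0=L^2((-\pi,\pi);\mathbb C)$ as a real Hilbert space, with $\langle x,y\rangle=\frac1{2\pi}\operatorname{Re}\int x\bar y$. There are unit vectors $d_1,d_2,\ldots\in H_0$ such that*
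$$\langle\zeta d_j,d_l\rangle=0\quad(l>j),\qquad \|d_1+\dots+d_N\|^2\le \mathrm e\,N^{1-\theta}\quad(N\ge1). \tag{10}$$

**Proof:** Let $h(t)=(1-\mathrm e^{it})^\theta=\sum_{k\ge0}h_k\mathrm e^{ikt}$, and set $h_k=0$ for $k<0$. Since $|\arg h|\le\omega$, each $h(t)$ is a unique nonnegative combination of $\zeta$ and $\bar\zeta$. Since also $h(-t)=\overline{h(t)}$, there is a continuous function $m\ge0$ such that
$$\cos^2\omega\;h(t)=\tfrac12\big(\zeta m(t)+\bar\zeta m(-t)\big).$$
Put $d_j(t)=\mathrm e^{-ijt}\sqrt{m(t)}$. Then
$$\langle\zeta d_j,d_l\rangle=\frac{\cos^2\omega}{2\pi}\int_{-\pi}^\pi h(t)\mathrm e^{i(l-j)t}dt=\cos^2\omega\;h_{j-l}.$$
This vanishes for $l>j$. For every $x$ we have $\langle\zeta x,x\rangle=\cos^2\omega\,\|x\|^2$. It follows that $\|d_j\|^2=h_0=1$, and that $\|d_1+\dots+d_N\|^2=\sum_{k=0}^{N-1}(N-k)h_k$. The last sum is the coefficient of $z^{N-1}$ in $(1-z)^{\theta-2}$, namely
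$$\prod_{k=1}^{N-1}\Big(1+\frac{1-\theta}k\Big)\le \mathrm e\,N^{1-\theta}. \qquad\blacksquare$$

## 3 The regularization method with proportional weights

In this section we use the conditions

(C1) $\gamma_k=\rho\mu_k$ for all $k$, where $0\le\rho<1$;

(C2) $\mu_k\sigma_k\le\Lambda\beta_k$ for all $k$, where $\Lambda\ge1$.

For constant $\beta_k$, condition (C2) says that $\mu_k\le\Lambda/k$. We keep the notation $\theta=\frac2\pi\arcsin\rho$, and set $S_0=\sigma_0=0$. Under (C1),

$$y_k=v_k-\mu_kGv_k+e_k,\qquad\text{where}\quad Gx=x-(1-\rho)u-\rho Tx. \tag{11}$$

So (2) is a viscosity method for the $\rho$-contraction $I-G$.

**Theorem 1.** *Let $(\varphi,T)$ be admissible, and let $\{v_k\}$ be generated by (2) under (C1) and (C2). Suppose that $u,v_1,\dots,v_{n+1}$ lie within distance $R$ of a minimizer $p$. Then*
$$\sum_{k=1}^n\beta_k\big(\varphi(v_{k+1})-\min\varphi\big)\le R^2\Big(3+23\,\Lambda^{1-\theta}S_n^\theta+18\sum_{k=1}^n\mu_k^2\Big)+4R\sum_{k=1}^n\|e_k\|. \tag{12}$$
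*The same bound holds for $\sigma_n(\varphi(w_n)-\min\varphi)$.*

**Proof:** We may assume $p=0$ and $\min\varphi=0$. Put $s=1-\theta$, so that $\cos(\pi s/2)=\rho$, and apply Lemma 3 with $b=s^2/(2\Lambda)\le1/2$.

Let $V=v_{k+1}$ on $I_k=(S_{k-1},S_k]$ for $1\le k\le n$, and let $V=0$ elsewhere. With $Z$ as in Lemma 3, put $z_k=Z(S_{k-1})$. Then $\|Z\|\le R$, the function $Z$ is $R$-Lipschitz, and $z_{n+1}=0$.

*Step 1: The values at the comparison points.* The point $z_k$ is a convex combination of $0$ and the points $v_{l+1}$ with $k\le l\le n$. The weight of $v_{l+1}$ is at most $b\mu_l$. By (C2),

$$\sum_{k=1}^n\beta_k\varphi(z_k)\le b\sum_{l=1}^n\mu_l\sigma_l\,\varphi(v_{l+1})\le\frac12\sum_{l=1}^n\beta_l\varphi(v_{l+1}). \tag{13}$$

*Step 2: Summing the proximal inequalities.* Write $\delta_k=v_{k+1}-v_k$. The map $G$ is $2$-Lipschitz and $\|v_{k+1}-z_k\|\le2R$. Hence Lemma 1 and (11) give

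$$\begin{aligned}\beta_k\big(\varphi(v_{k+1})-\varphi(z_k)\big)\le{}&-\langle\delta_k,v_{k+1}-z_k\rangle-\mu_k\langle Gv_{k+1},v_{k+1}-z_k\rangle\\&+4R\mu_k\|\delta_k\|+2R\|e_k\|.\end{aligned} \tag{14}$$

For the first term on the right, we have
$$-\sum_{k=1}^n\langle\delta_k,v_{k+1}\rangle\le\frac{R^2}2-\frac12\sum_{k=1}^n\|\delta_k\|^2,$$
and summation by parts gives
$$\sum_{k=1}^n\langle\delta_k,z_k\rangle=-\langle v_1,z_1\rangle-\sum_{k=1}^n\langle v_{k+1},z_{k+1}-z_k\rangle\le R^2-\int\langle V,Z'\rangle\,dt.$$
For the second term, $\|Gv_{k+1}\|\le2R$ and the Lipschitz bound on $Z$ give
$$-\mu_k\langle Gv_{k+1},v_{k+1}-z_k\rangle\le-\int_{I_k}\langle GV,V-Z\rangle\,dt+R^2\mu_k^2.$$
The third term is at most $\frac12\|\delta_k\|^2+8R^2\mu_k^2$.

We now sum (14) and use (13). Since $V$ and $TV$ vanish outside $(0,S_n]$, Lemma 3(iii) removes all the integrals except the one containing $u$. We obtain

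$$\frac12\sum_{k=1}^n\beta_k\varphi(v_{k+1})\le\frac32R^2+9R^2\sum_{k=1}^n\mu_k^2+2R\sum_{k=1}^n\|e_k\|+(1-\rho)\Big\langle u,\int_0^{S_n}(V-Z)\,dt\Big\rangle. \tag{15}$$

*Step 3: The anchor term.* By Fubini's theorem, $\int_0^{S_n}(V-Z)\,dt=\int_0^{S_n}\overline K(t)V(t)\,dt$. By Lemma 3(ii), the last term of (15) is at most $\mathrm e\,b^{-s}R^2S_n^\theta$. Finally,
$$2\mathrm e\,b^{-s}=2\mathrm e\,(2\Lambda)^ss^{-2s}\le4\,\mathrm e^{1+2/\mathrm e}\Lambda^s\le23\Lambda^s.$$
This proves (12), and (4) gives the last assertion. ■

**Remark 1:** For summable errors, $R=\max\{\|u-p\|,\|v_1-p\|\}+\sum_k\|e_k\|$ works for all $n$. If also $\sum\mu_k^2<\infty$, Theorem 1 gives the rate $O((1+S_n)^\theta/\sigma_n)$. For $\rho=0$ this is Güler's rate, so in that case the anchor causes no loss of order.

### 3.1 Sharpness of the exponent

The examples below force the iterates to pass close to each vertex of a simplex in turn. Each vertex contributes a fixed amount to $\sigma_n\varphi(w_n)$. By Lemma 4, a path through $N$ vertices can start at squared distance only $O(N^{1-\theta})$ from the minimizer.

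**Theorem 2.** *Assume that $H$ is infinite dimensional, that (C1) holds with $\rho>0$, and that (C2) holds.*

*(i) There is $c>0$, depending only on $\rho$ and $\Lambda$, such that $W_n\ge c\,(1+S_n)^\theta/\sigma_n$ for all $n$.*

*(ii) If $S_n\to\infty$, there exist $u,v_1\in H$ and an admissible pair, with $T$ a linear isometry, for which (2) without errors satisfies*
$$\varphi(w_n)-\min\varphi\ge\frac{S_n^\theta}{\sigma_n(\ln S_n)^2}\qquad\text{for all large } n.$$

**Proof:** We use the notation of Lemma 4, so $\sin\omega=\rho$. Put $\varepsilon=\cos^2\omega/16$ and $C_0=4/(1-\rho)$. Choose $L$, depending only on $\rho$ and $\Lambda$, so large that

$$Q:=\mathrm e^{L/\Lambda}\ge\Lambda/\varepsilon,\qquad C_0\,\mathrm e^{-(1-\rho)L}\le2\varepsilon. \tag{16}$$

In particular $Q\ge16$.

*Step 1: The construction.* Let $N\ge1$ and suppose $S_n\ge3(L+1)N$. Put $k_0=0$, and let $k_i$ be the first index with $S_{k_i}\ge S_{k_{i-1}}+L$. As $\mu_k\le1$, we have $k_{3N}\le n$. Call $P_i=\{k_{i-1}+1,\dots,k_i\}$ the $i$-th block, and call $P_{3j-2}\cup P_{3j-1}\cup P_{3j}$ the $j$-th stage. By (C2), $\sigma_{k-1}/\sigma_k=1-\beta_k/\sigma_k\le \mathrm e^{-\mu_k/\Lambda}$. Consequently

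$$\sigma_{k_i}\ge Q\,\sigma_{k_{i-1}}. \tag{17}$$

In $H_0$, put $x_j=d_j+\dots+d_N$ for $j\le N$, and $x_{N+1}=0$. The matrix $(\langle\zeta d_j,d_l\rangle)$ is triangular with nonzero diagonal, so these points are the vertices of a simplex $\Delta$. Let $\varphi$ be $+\infty$ off $\Delta$ and affine on $\Delta$, with
$$\varphi(x_j)=\kappa_j:=\varepsilon/\sigma_{k_{3j}}\quad(j\le N),\qquad\varphi(0)=0.$$
Its only minimizer is $0$. Define
$$Tx=(\sin\omega-i\cos\omega)\,x,\qquad v_1=x_1,\qquad u=\frac{\zeta x_1}{1-\rho}.$$
Then $T$ is a linear isometry, and $I-\rho T$ is multiplication by $\zeta$. Thus $Gx=\zeta(x-x_1)$. By (10),

$$\|v_1\|^2\le\|u\|^2=\frac{1+\rho}{1-\rho}\|x_1\|^2\le\frac{2\mathrm e}{1-\rho}N^{1-\theta}. \tag{18}$$

Since $Gx_j=-\zeta(d_1+\dots+d_{j-1})$, we also get from (10) that $\langle Gx_j,x_l-x_j\rangle=0$ for $l\ge j$. For $l<j$, the same identity with the indices exchanged gives

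$$\langle Gx_j,x_l-x_j\rangle=\langle Gx_j-Gx_l,x_l-x_j\rangle=-\cos^2\omega\,\|x_l-x_j\|^2\ge-(j-l)^2. \tag{19}$$

*Step 2: One iteration.* Let $k$ belong to stage $j\le N$, and write $D_k=\|v_k-x_j\|$ and $D_{k+1}=\|v_{k+1}-x_j\|$. We have
$$y_k=x_j-\mu_kGx_j+(1-\mu_k\zeta)(v_k-x_j),\qquad|1-\mu_k\zeta|\le1-\mu_k+\rho\mu_k=1-\alpha_k.$$
Lemma 1 with $z=x_j$ gives $D_{k+1}^2\le(1-\alpha_k)D_kD_{k+1}+\eta_k$, where
$$\eta_k=\max_{x\in\Delta}\big[\beta_k(\kappa_j-\varphi(x))-\mu_k\langle Gx_j,x-x_j\rangle\big].$$
Hence $D_{k+1}^2\le(1-\alpha_k)D_k^2+2\eta_k$.

The maximum defining $\eta_k$ is attained at a vertex $x_l$. For $l\ge j$, the bracket is at most $\beta_k\kappa_j$. For $r=j-l\ge1$, it is at most $\beta_k\kappa_j+\mu_kr^2-\beta_k\kappa_l$ by (19). From (C2), (17) and (16),
$$\beta_k\kappa_l\ge\mu_k\sigma_k\kappa_l/\Lambda\ge\mu_kQ^{3r-4}.$$
This is at least $\mu_kr^2$ when $r\ge2$. If $k$ is not in the first block of the stage, (17) supplies one more factor $Q$, which covers $r=1$ as well. Since $2\mu_k\le C_0\alpha_k$, we conclude that

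$$D_{k+1}^2\le(1-\alpha_k)D_k^2+2\beta_k\kappa_j+\begin{cases}C_0\alpha_k,&k\in P_{3j-2},\\0,&k\in P_{3j-1}\cup P_{3j}.\end{cases} \tag{20}$$

*Step 3: One stage.* We claim that

$$\|v_{k+1}-x_j\|\le\tfrac12\cos\omega\qquad\text{for } k\in P_{3j},\quad 1\le j\le N. \tag{21}$$

Suppose that stage $j$ starts within distance $2$ of $x_j$, as it does for $j=1$. When (20) is iterated through the stage, the terms $2\beta_k\kappa_j$ contribute at most $2\kappa_j\sigma_{k_{3j}}=2\varepsilon$. The rest of the bound starts at most $4\le C_0$, and stays at most $C_0$ during the first block. It is multiplied by at most $\mathrm e^{-(1-\rho)L}$ during the second block, and does not grow during the third.

By (16), $D_{k+1}^2\le4\varepsilon$ throughout the third block. This is (21) for stage $j$. Since $\|x_j-x_{j+1}\|=1$, the next stage starts within distance $2$ of $x_{j+1}$, and the claim follows by induction.

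*Step 4: The values.* The linear functional $\ell_j(x)=\langle\zeta d_j,x\rangle/\cos\omega$ has norm one. It satisfies $\ell_j(x_j)=\cos\omega$, and $\ell_j(x_l)=0$ for $l>j$. For $l\le j$, (17) gives
$$\ell_j(x_l)=\ell_j(x_l-x_{j+1})\le j+1-l\le\kappa_l/\kappa_j.$$
Thus $\varphi\ge\kappa_j\ell_j$ on $\Delta$. By (21), $\varphi(v_{k+1})\ge\frac12\kappa_j\cos\omega$ for $k\in P_{3j}$. By (17), $\sum_{k\in P_{3j}}\beta_k\ge\frac12\sigma_{k_{3j}}$. Equality holds in (4) because $\varphi$ is affine on $\Delta$, so
$$\sigma_n\varphi(w_n)\ge\tfrac14N\varepsilon\cos\omega.$$
We rescale the example so that $\|u\|=1$. By (18), there is $c_1=c_1(\rho)>0$ such that the rescaled example satisfies

$$\sigma_n\varphi(w_n)\ge c_1N^\theta\qquad\text{whenever } S_n\ge3(L+1)N. \tag{22}$$

To prove (i), take $N=\lfloor S_n/(3L+3)\rfloor$ if this number is positive, and use (6) otherwise.

For (ii), note that the example in (22) depends on $N$ but not on $n$. For each $m\ge1$, take the example with $N=2^m$ and rescale it by $1/m$. Form the Hilbert direct sum of these examples, with $\varphi$ the sum of their nonnegative functions. This gives an admissible pair in a separable space, and $T$ is a linear isometry. The vectors $u$ and $v_1$ are well defined because $\sum m^{-2}<\infty$.

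The algorithm acts on each summand separately. If $m$ is the largest integer with $3(L+1)2^m\le S_n$, then for large $n$,
$$\sigma_n\varphi(w_n)\ge c_12^{m\theta}/m^2\ge c_2S_n^\theta/(\ln S_n)^2,$$
with $c_2>0$ independent of $n$. A final rescaling removes $c_2$. ■

**Corollary 1.** *If $H$ is infinite dimensional, (C1) and (C2) hold, and $\sum\mu_k^2<\infty$, then $W_n$ lies between two positive multiples of $(1+S_n)^\theta/\sigma_n$. In particular, let*
$$\beta_k=\beta,\qquad\alpha_k=\frac a{k+k_*},\qquad\gamma_k=\frac c{k+k_*},$$
*where $a>0$, $c\ge0$ and $k_*\ge a+c$. Then, for $n\ge2$,*
$$W_n\asymp\frac{(\ln n)^{\theta}}{n},\qquad\theta=\frac2\pi\arcsin\frac c{a+c}.$$

**Proof:** The upper bound is Theorem 1 with $R=1$. The lower bound is Theorem 2 when $\rho>0$, and (6) when $\rho=0$. ■

**Remark 2:** Under the other error condition of [1], $\|e_k\|=O(\alpha_k)$, the order in (3) cannot be improved in infinite dimensions. Assume (C1), (C2) and $S_n\to\infty$, and use the blocks $P_i$ above. Let $\{f_j\}$ be orthonormal, and take $T=I$, $u=v_1=0$ and
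$$\varphi(x)=\sum_j\frac{|\langle x,f_j\rangle|}{4\sigma_{k_{2j}}},\qquad e_k=\alpha_kf_j\quad\text{for } k\in P_{2j-1}\cup P_{2j}.$$
All coordinates of the iterates are nonnegative, so equality holds in (4). On these two blocks, $t_k=\langle v_k,f_j\rangle$ satisfies
$$1-t_{k+1}\le(1-\alpha_k)(1-t_k)+\beta_k/(4\sigma_{k_{2j}}).$$
By (16), $t_{k+1}\ge1/2$ for $k\in P_{2j}$. With (17), this gives $\sigma_n\varphi(w_n)\ge\frac1{16}\lfloor S_n/(2L+2)\rfloor$.

## 4 The regularization method with Halpern's weights

We now give $T$ all the weight that is not assigned to the anchor:

$$v_{k+1}=J_\beta\Big(\frac1{k+1}u+\frac k{k+1}Tv_k\Big),\qquad k\ge1. \tag{23}$$

This scheme is covered by the strong convergence result in Theorem 6 of [1], and (6) gives $W_n=O(\ln n/n)$. The exact constant comes from an interaction between the times $k$ and $k^2$. An iterate with index somewhat larger than $k^2$ is so nearly fixed by $T$ that it can replace a minimizer in the estimates up to time $k$.

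**Theorem 3.** *If $H$ is infinite dimensional, then for algorithm (23),*
$$\lim_{n\to\infty}\frac{\beta\,n\,W_n}{\ln n}=c_*:=\frac{2-\sqrt2}4.$$

**Proof:** Replacing $\varphi$ by $\beta\varphi$, we may assume $\beta=1$. In Steps 1 and 2 we use the normalization of Lemma 2, and all implied constants are absolute.

*Step 1: Asymptotic regularity.* We begin with the usual estimate for Halpern-type iterations. For $k\ge2$,
$$y_k-y_{k-1}=(1-\alpha_k)(Tv_k-Tv_{k-1})+(\alpha_k-\alpha_{k-1})(u-Tv_{k-1}).$$
Since $J_1$ and $T$ are nonexpansive, $(k+1)\|v_{k+1}-v_k\|\le k\|v_k-v_{k-1}\|+2/k$. Therefore

$$\|v_{k+1}-v_k\|\le\frac{4+2\ln k}{k+1}. \tag{24}$$

By (5), both $\varphi(v_{k+1})$ and $\|y_k-v_{k+1}\|^2$ are $O(\ln(2k)/k)$. Also $\|y_k-Tv_{k+1}\|\le2\alpha_k+\|v_{k+1}-v_k\|$. Writing $\psi(z)=\varphi(z)+\|z-Tz\|$, we get

$$\psi(v_l)=O\big(\sqrt{\ln l/l}\big),\qquad l\ge2. \tag{25}$$

*Step 2: The upper bound.* Let $\|z\|\le1$ and $\psi(z)<\infty$. In Lemma 1, expand $\|y_k-z\|^2$ and use $\|Tv_k-z\|\le\|v_k-z\|+\psi(z)$. This gives
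$$\varphi(v_{k+1})\le\tfrac12\big(\|v_k-z\|^2-\|v_{k+1}-z\|^2\big)+\alpha_k\langle u-Tv_k,Tv_k-z\rangle+O(\psi(z)+\alpha_k^2).$$
By (25), replacing $Tv_k$ by $v_k$ in the middle term costs $O(k^{-4/3})$. Since $8c_*(1-c_*)=1$, Young's inequality gives
$$\langle u-v_k,v_k-z\rangle=\langle u-v_k,u-z\rangle-\|u-v_k\|^2\le2c_*\|u-z\|^2-c_*\|u-v_k\|^2.$$
Thus

$$\begin{aligned}\varphi(v_{k+1})\le{}&\tfrac12\big(\|v_k-z\|^2-\|v_{k+1}-z\|^2\big)\\&+c_*\alpha_k\big(2\|u-z\|^2-\|u-v_k\|^2\big)+O(\psi(z)+k^{-4/3}).\end{aligned} \tag{26}$$

For $n\ge3$, put $h=\sqrt{\ln n}$ and $m=\lfloor h\rfloor+1$. Define the nondecreasing sequence
$$r_i=\min\Big\{1,\ \inf_{l\ge \mathrm e^{ih}}\|u-v_l\|^2\Big\},\qquad i\ge0.$$
The sets $B_i=\{k:\mathrm e^{(i-1)h}\le k<\mathrm e^{ih}\}$, for $1\le i\le m$, cover $\{1,\dots,n\}$, and $\sum_{k\in B_i}\alpha_k=h+O(1)$.

Sum (26) over $B_i$, taking either $z=0$ or $z=v_l$ with $l\ge \mathrm e^{(2i+1)h}$. By (25), $|B_i|\,\psi(z)=O(h\mathrm e^{-h/2})=O(1)$ for every such $z$. Taking the infimum over these choices gives
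$$\sum_{k\in B_i}\varphi(v_{k+1})\le c_*h\,(2r_{2i+1}-r_{i-1})+O(1).$$
Since $2r_{2i+1}\le r_{2i+1}+r_{2i+2}$,
$$\sum_{i=1}^m(2r_{2i+1}-r_{i-1})\le\sum_{i=m}^{2m+2}r_i\le m+3.$$
Together with (4), this proves $nW_n\le c_*\ln n+O(\sqrt{\ln n})$.

*Step 3: The example.* Now let $m\ge1$ be any fixed integer, and fix $0<a<b<1$. Put
$$a_j=a^j,\qquad b_j=ba^{j-1},\qquad\tau_j=n^{-2^{-j}}.$$
Then $b_{j+1}<a_j<b_j<1$ and $\tau_j^2=\tau_{j-1}$ for $j\ge1$, and $\tau_0=1/n$.

We work in $\mathbb R^{m+1}$, with coordinates $x^0,\dots,x^m$. Take $u=v_1=0$ and
$$\varphi(x)=\tau_0|x^0-1|+\sum_{j=1}^m(b_j-a_j)\tau_j|x^j|.$$
The only minimizer is $p=(1,0,\dots,0)$. Let $Tx$ be the saddle point $t$ of
$$\tfrac12(t^0-x^0)^2+\sum_{j=1}^m\Big[\tau_jt^j(b_j-t^0)_+-\tfrac12(t^j-x^j)^2\Big],$$
where we minimize over $t^0\in\mathbb R$ and maximize over $t^1,\dots,t^m\ge0$.

The saddle operator of a continuous convex-concave function on a product of closed convex sets is maximal monotone [12]. Our $T$ is the resolvent of such an operator, so it is well defined and nonexpansive. When $x^1,\dots,x^m\ge0$, the point $t=Tx$ is characterized by

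$$t^j=x^j+\tau_j(b_j-t^0)_+\quad(j\ge1),\qquad t^0=x^0+\sum_{j=1}^m\vartheta_j\tau_jt^j. \tag{27}$$

Here $\vartheta_j\in[0,1]$, with $\vartheta_j=0$ if $t^0>b_j$ and $\vartheta_j=1$ if $t^0<b_j$. In particular $Tp=p$, so the pair is admissible.

*Step 4: The lower bound.* Put $t_k=Tv_k$. The points $v_k$ and $t_k$ lie within distance one of $p$, and (24) applies. The map $J_1$ is coordinatewise soft thresholding towards $p$. Hence the coordinates with $j\ge1$ remain nonnegative, and by (27),
$$v_{k+1}^j\ge(1-\alpha_k)t_k^j-(b_j-a_j)\tau_j\ge v_k^j+\tau_j(a_j-t_k^0)-\alpha_k.$$
Consider the set $A_j=\{k:(\ln n)^2/\tau_j\le k\le1/\tau_{j-1}\}$, which for large $n$ is contained in $\{2,\dots,n\}$. The last inequality and (24) give

$$t_k^0\ge a_j-O(1/\ln n)\qquad\text{for } k\in A_j. \tag{28}$$

For large $n$, the right side exceeds $b_{j+1}$. So, when $k\in A_j$, the terms with index greater than $j$ vanish in the sum in (27). Each term with index less than $j$ is at most $\tau_{j-1}$. The term with index $j$ is at most $\tau_jv_k^j+\tau_j^2$. Thus
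$$t_k^0\le v_k^0+\tau_jv_k^j+m\tau_{j-1}.$$
Since $v_{k+1}^0\le(1-\alpha_k)t_k^0+\tau_0$, it follows that
$$\tau_jv_k^j\ge v_{k+1}^0-v_k^0+\alpha_kt_k^0-(m+1)\tau_{j-1}\qquad\text{for } k\in A_j.$$
We have $|A_j|\le1/\tau_{j-1}$ and $\sum_{k\in A_j}\alpha_k=(2^{-j}-o(1))\ln n$. Summing over $A_j$ and using (28), we obtain
$$\sum_{k\in A_j}\tau_jv_k^j\ge(2^{-j}a_j-o(1))\ln n.$$
Finally, $n\varphi(w_n)\ge\sum_{j=1}^m(b_j-a_j)\sum_{k=2}^{n+1}\tau_jv_k^j$. Therefore
$$\liminf_{n\to\infty}\frac{nW_n}{\ln n}\ge(b-a)\sum_{j=1}^m2^{-j}a^{2j-1}.$$
As $m\to\infty$ and $b\to1$, the right side tends to $a(1-a)/(2-a^2)$. For $a=2-\sqrt2$, this equals $c_*$. ■

## 5 Concluding remarks

Suppose that $H$ is infinite dimensional, that (C1) and (C2) hold, and that $\sum\mu_k^2<\infty$ while $S_n\to\infty$. The two estimates in Theorem 8 of [1] then behave differently. The estimate for errors of size $O(\alpha_k)$ has the correct order, by Remark 2. In the estimate for summable errors, $S_n$ can be replaced by $S_n^\theta$ and by no smaller power. The remaining loss is caused by the anchor and $T$ acting together. It disappears when $\rho=0$, whereas for every $\rho>0$ there is a single problem on which the averages fail to achieve Güler's rate.

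The upper bounds hold in every Hilbert space, and they control the whole weighted sum of the errors in value. The lower bounds concern this sum and the averages $w_n$; they do not exclude a faster rate for the last iterate. The example for Theorem 2(i) lies in the complex span of $d_1,\dots,d_N$, so it needs only $O(1+S_n)$ dimensions. We have not determined the exponent in a fixed finite dimension, or the rate for general variable ratios $\gamma_k/\mu_k$.
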